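\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bS}{\mathbf S}
\newcommand{\J}{\mathrm J}
\newcommand{\I}{\mathrm I}
\newcommand{\eps}{\varepsilon}

\title{Combining estimators through the midrange\\ of nearly optimal averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several estimators can be combined by minimizing an estimate of the mean squared error over a convex set of weights. Lavancier and Rochet bounded the squared distance from this combination to the oracle, relative to the oracle risk, by a term of order $\eps k$. Here $k$ is the number of estimators and $\eps$ is the relative error of the estimated risk, which may depend on the estimators in any way. We show that this order is attained by their estimator, and that a better one is achieved by the midrange of all nearly optimal combinations. Our main inequality holds under their assumptions and contains their theorem. For Gaussian or approximately Gaussian estimators of a $d$-dimensional parameter, it gives the rate $\eps\sqrt{dk}+\eps^2k$, and a data-driven version does not need to know $\eps$. For unbiased Gaussian estimators of a real parameter, we also reduce the relative excess risk from $(\eps k)^{1/2}$ to $(\eps^2k)^{1/3}$ and remove the convexity assumption. Both rates are minimax optimal.
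\end{abstract}

\section{Introduction}

Suppose that $k$ estimators, stacked in a vector $\bT$, are available for the components of a parameter $\theta\in\R^d$. Among the averages $\lambda^\top\bT$ with weights in a given set $\Lambda$, the best one is the oracle $\hat\theta^*$, whose mean squared error (MSE) we denote by $R$. Its weights depend on the unknown MSE matrix $\Sigma$ of $\bT$. Following Bates and Granger \cite{BG}, one usually substitutes an estimate $\hat\Sigma$, which gives the plug-in average $\hat\theta$. Since $\hat\Sigma$ and $\bT$ come from the same data, the error in the weights can be aligned with the errors of the estimators. This paper determines how much this dependence has to cost.

The reference result is Theorem 3.1 of Lavancier and Rochet \cite{LR}. For a closed convex set $\Lambda$, it states that
\begin{equation}\label{LR}
\|\hat\theta-\hat\theta^*\|^2\le \Delta\,\|\bS\|^2\,R .
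\end{equation}
Here $\Delta$ measures the relative error of the estimated risk on $\Lambda$, and $\bS$ is the standardized error of $\bT$, so that $\E\|\bS\|^2=k$. Nothing is assumed about the joint law of $\hat\Sigma$ and $\bT$, or about the accuracy of $\hat\Sigma$ outside $\Lambda$.

Sharper bounds are known when $\hat\Sigma$ is accurate in every direction. If $d=1$ and the weights are only required to sum to one, the Kantorovich inequality replaces $\Delta$ by $\Delta^2/(4+4\Delta)$. This is the classical bound on the inefficiency of least squares; see \cite{BW}, and \cite{Fon} for a recent account in terms of portfolios. Accuracy on a smaller set is a much weaker requirement, and we shall see that it gives no second-order bound for $\hat\theta$. The bias caused by estimated weights is discussed in \cite{CMVW} for forecasts. Guerre and Wang \cite{GW} show how it limits the number of independent subsample estimators that can be pooled, and Russo and Zou \cite{RZ} control the bias of a data-dependent selection through mutual information. Optimal aggregation rates are known for affine estimators of a Gaussian mean vector \cite{Bel,Peng}, where an unbiased risk estimate of a specific form is available. These works use information that is absent from the setting of \eqref{LR}. We know of no improvement of the order of \eqref{LR} in that setting.

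Our approach is to change the last step of the procedure. We keep all the weights whose estimated risk is within a factor $1+\gamma$ of the minimum, and return the midpoint between the largest and the smallest of the corresponding averages. The choice $\gamma=0$ gives $\hat\theta$. For $\gamma>0$, the two extremes are stable under perturbations of $\hat\Sigma$. Each of them is far from the oracle, but their deviations nearly cancel. As a result, one of the two factors $\|\bS\|$ in \eqref{LR} is replaced by a variable that does not grow with $k$ when $\bT$ is close to Gaussian. For unbiased Gaussian estimators and $\Delta\le\eps\le1$, the orders compare as follows; the second line is for $d=1$ and applies when the entries are small.
\begin{center}
\begin{tabular}{lcc}
\hline
 & plug-in average \cite{LR} & this paper\\ \hline
$\E\|\cdot-\,\hat\theta^*\|^2/R$ & $\eps k$ & $\eps\sqrt{dk}+\eps^2k$\\
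$\E(\cdot-\theta)^2/R-1$ & $(\eps k)^{1/2}$, $\Lambda$ convex & $(\eps^2k)^{1/3}$, any closed $\Lambda$\\ \hline
\end{tabular}
\end{center}
In the worst case over $\Lambda$, the first column is attained by $\hat\theta$, and the second cannot be improved by any function of $(\bT,\hat\Sigma)$. For fixed $d$, the number of estimators that can be safely combined thus rises from $o(1/\eps)$ to $o(1/\eps^2)$.

Several ingredients are borrowed. Keeping all nearly best specifications is the idea of thick modeling \cite{GJ}. The Lipschitz stability of approximate solution sets of convex problems is due to Attouch and Wets \cite{AW}. We pass from one-dimensional to multivariate estimates as is done in robust mean estimation \cite{LM}. Our data-driven choice of $\gamma$ is Lepski's method \cite{Lep}, in the form given in \cite{GN}.

Section~\ref{sec:proc} defines the estimators. Section~\ref{sec:theory} contains the error bounds, the lower bounds and their asymptotic consequences. Section~\ref{sec:appl} treats convex averaging and estimator selection, where the dependence on $k$ becomes logarithmic. The proofs are in the Appendix.

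\section{The averaging procedure}\label{sec:proc}

We use the framework of \cite{LR}. Each coordinate of $\bT\in\R^k$ estimates one component of $\theta$, and each component has at least one estimator. Let $\J\in\R^{k\times d}$ have entry $\J_{ij}=1$ if $T_i$ estimates $\theta_j$, and $0$ otherwise. The constraint set $\Lambda$ is a non-empty closed subset of
\[
\Lambda_{\max}=\{\lambda\in\R^{k\times d}:\lambda^\top\J=\I\}.
\]
The matrix $\Sigma=\E[(\bT-\J\theta)(\bT-\J\theta)^\top]$ is finite and non-singular, $\hat\Sigma$ is a random symmetric positive definite matrix, and $\bS=\Sigma^{-1/2}(\bT-\J\theta)$. Put
\[
q(\lambda)=\tr(\lambda^\top\Sigma\lambda),\qquad \hat q(\lambda)=\tr(\lambda^\top\hat\Sigma\lambda).
\]
Let $\lambda^*$ and $\hat\lambda$ minimize $q$ and $\hat q$ on $\Lambda$, with minimal values $R$ and $\hat R$. Then $\hat\theta^*=\lambda^{*\top}\bT$, $\hat\theta=\hat\lambda^\top\bT$ and $R=\E\|\hat\theta^*-\theta\|^2$. For a tolerance $\gamma\ge0$, the sets of nearly optimal weights are the compact sets
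\[
\Lambda_\gamma=\{\lambda\in\Lambda:q(\lambda)\le(1+\gamma)R\},\qquad
\hat\Lambda_\gamma=\{\lambda\in\Lambda:\hat q(\lambda)\le(1+\gamma)\hat R\}.
\]

\subsection{Averaging for one parameter}

Let $d=1$ and consider the midrange
\[
\hat m_\gamma=\frac12\Big(\max_{\lambda\in\hat\Lambda_\gamma}\lambda^\top\bT+\min_{\lambda\in\hat\Lambda_\gamma}\lambda^\top\bT\Big).
\]
When $\Lambda$ is convex, our estimator is $\hat\theta_\gamma=\hat m_\gamma$. It is an average with weights in $\hat\Lambda_\gamma$, and it costs two more convex programs than $\hat\theta$.

When $\Lambda$ is not convex, $\hat m_\gamma$ may jump as $\gamma$ varies. We then smooth over the tolerance and use, for $0<\gamma\le1/2$,
\begin{equation}\label{bar}
\bar\theta_\gamma=\int_0^\infty \hat m_{\exp(\gamma+\gamma t)-1}\;e^{-t}\,dt .
\end{equation}
The weights of $\bar\theta_\gamma$ lie in the closed convex hull of $\Lambda$, but only the values of $\hat q$ on $\Lambda$ are used.

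\subsection{Averaging for several parameters}

Let $\Lambda$ be convex. Fix a $1/2$-net $\mathcal U$ of the unit sphere of $\R^d$ with at most $5^d$ points, so that
\begin{equation}\label{net}
\|y\|\le2\max_{u\in\mathcal U}|u^\top y|,\qquad y\in\R^d .
\end{equation}
Let $\hat m_\gamma(u)$ be the midrange of $u^\top\lambda^\top\bT$ over $\lambda\in\hat\Lambda_\gamma$. We define $\hat\theta_\gamma$ as a minimizer of
\[
y\mapsto\max_{u\in\mathcal U}|u^\top y-\hat m_\gamma(u)|\qquad\text{over }\{\lambda^\top\bT:\lambda\in\hat\Lambda_\gamma\},
\]
namely the one closest to $\hat\theta$. For $d=1$ this agrees with the previous definition, and $\hat\theta_0=\hat\theta$ for every $d$. If $\Lambda$ is affine, then $\hat\Lambda_\gamma$ is an ellipsoid centered at $\hat\lambda$ and $\hat\theta_\gamma=\hat\theta$ for all $\gamma$. So the procedure is unchanged in the case covered by the Kantorovich inequality.

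\subsection{Choice of the tolerance}\label{sec:lepski}

Corollary~\ref{cor} gives an explicit $\gamma$ when the order of the error of $\hat\Sigma$ is known. Otherwise, for convex $\Lambda$, fix $z\ge2$ and set, for $j=0,1,\dots$,
\[
\gamma_j=4^{-j},\qquad z_j=z+2\sqrt{\log(j+1)},\qquad r_j=10\cdot2^{-j}z_j\hat R^{1/2}.
\]
Let $B_j$ be the closed ball with center $\hat\theta_{\gamma_j}$ and radius $r_j$, and let $\hat\jmath$ be the supremum of the $j$ such that $B_0\cap\dots\cap B_j\neq\emptyset$. The data-driven estimator is $\check\theta=\hat\theta_{\gamma_{\hat\jmath}}$, with $\gamma_\infty=0$.

\section{Theoretical results}\label{sec:theory}

Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{Non-asymptotic error bounds}

Define the random variables $\delta$ and $\Delta$ by
\[
1+\delta=\sup_{\lambda\in\Lambda}\max\Big\{\frac{\hat q(\lambda)}{q(\lambda)},\frac{q(\lambda)}{\hat q(\lambda)}\Big\},\qquad \Delta=2\delta+\delta^2 .
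\]
They equal $\delta_\Lambda(\hat\Sigma,\Sigma)$ and $\tilde\delta_\Lambda(\hat\Sigma,\Sigma)$ in the notation of \cite{LR}. We also put
\[
W_\gamma=R^{-1/2}\max_{\lambda\in\Lambda_\gamma}\|\lambda^\top\bT-\hat\theta^*\| .
\]

\begin{theorem}\label{main}
Let $\Lambda\subseteq\Lambda_{\max}$ be non-empty, closed and convex. For every $\gamma\ge0$,
\begin{equation}\label{crude}
\|\hat\theta_\gamma-\hat\theta^*\|^2\le(\gamma+\Delta+\gamma\Delta)\,\|\bS\|^2R .
\end{equation}
For every $\gamma>0$, there are odd $1$-Lipschitz functions $F_{\gamma,u}:\R^k\to\R$, $u\in\mathcal U$, determined by $\Lambda$ and $\Sigma$, such that with $Z_\gamma=\max_{u\in\mathcal U}|F_{\gamma,u}(\bS)|$,
\begin{equation}\label{fine}
\frac{\|\hat\theta_\gamma-\hat\theta^*\|}{4\sqrt R}\le\sqrt\gamma\,Z_\gamma+\frac{1+\gamma}{\gamma}\,\Delta W_\gamma\le\sqrt\gamma\,Z_\gamma+\frac{1+\gamma}{\sqrt\gamma}\,\Delta\|\bS\| .
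\end{equation}
These inequalities hold for every value of $\bT$ and every positive definite $\hat\Sigma$.
\end{theorem}

At $\gamma=0$, \eqref{crude} is exactly \eqref{LR}. The gain comes from \eqref{fine}, since an odd Lipschitz function of a centered Gaussian vector is of order one in any dimension. To quantify this for an arbitrary law, let
\[
\sigma^2=\sup\ \E\max_{1\le i\le5^d}F_i(\bS)^2,\qquad \omega^2=\inf\ \E\|\bS-G\|^2 .
\]
The supremum is over odd $1$-Lipschitz functions $F_i$. The infimum is over all couplings of $\bS$ with a centered Gaussian vector $G$ whose covariance is at most $\I$. By Lemma~\ref{gauss},
\begin{equation}\label{sigma}
\sigma\le\min\big\{\sqrt k,\ \sqrt{7d}+\omega\big\}.
\end{equation}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let $\eps>0$ and $\bar\sigma\ge\sigma$. Assume that $\E(\Delta^2\|\bS\|^2)\le\eps^2k$, as is the case if $\Delta\le\eps$ almost surely. Then, for $\gamma=\min\{1,\eps\sqrt k/\bar\sigma\}$,
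\[
\E\|\hat\theta_\gamma-\hat\theta^*\|^2\le144\,\max\big\{\eps\bar\sigma\sqrt k,\ \eps^2k\big\}\,R .
\]
\end{corollary}

Three cases are worth noting.
\begin{itemize}
\item The choice $\bar\sigma=\sqrt k$ is always allowed. For $\eps\le1$ it returns the order $\eps k$ of \eqref{LR}.
\item If $\bT$ is Gaussian, with any bias, then $\E\bS\bS^\top=\I$ gives $\|\E\bS\|\le1$ and $\operatorname{Cov}(\bS)\preceq\I$. Hence $\omega\le1$, we may take $\bar\sigma=4\sqrt d$, and the rate is $\eps\sqrt{dk}+\eps^2k$.
\item The same rate holds whenever $\omega$ is bounded; $\omega$ need not be small. Suppose for instance that $\bS=n^{-1/2}\sum_{i\le n}X_i$, where the $X_i$ are i.i.d.\ and centered, with identity covariance and Poincar\'e constant $C_P$. Then $\omega^2\le(C_P-1)k/n$ by the central limit theorem of \cite{CFP}.
\end{itemize}

The data-driven estimator satisfies a bound in terms of the realized value of $\Delta$, which can be compared directly with \eqref{LR}.

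\begin{theorem}\label{adapt}
In the setting of Theorem~\ref{main}, let $b,x>0$ and compute $\check\theta$ with $z=b+\sqrt{6d+2x}$. There is an event determined by $\bT$, of probability at least $1-e^{-x}-\omega^2/b^2$, on which the following holds for all positive definite $\hat\Sigma$. With $D=\Delta\|\bS\|$,
\[
\|\check\theta-\hat\theta^*\|^2\le C\Big[D\Big(z+\sqrt{\log\log_2(2+1/D)}\Big)+D^2\Big]R ,
\]
where the right side is $0$ if $D=0$. If $\bT$ is Gaussian and $b=1$, the event has probability at least $1-e^{-x}$.
\end{theorem}

Without convexity the oracle need not be unique, so we compare risks. The next result is an oracle inequality for an arbitrary constraint set. We write $|\Lambda|\le\infty$ for the number of elements of $\Lambda$.

\begin{theorem}\label{risk}
Let $d=1$ and let $\Lambda\subseteq\Lambda_{\max}$ be non-empty and closed. Put $\nu=\min\{k,2+4\log|\Lambda|\}$. Let $\eps>0$ be such that $\gamma=(\eps^2\nu)^{1/3}\le1/2$. Then the estimator \eqref{bar} satisfies
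\[
\E\big[(\bar\theta_\gamma-\theta)^2\,\mathbf 1_{\{\Delta\le\eps\}}\big]\le\Big(\sqrt{1+200\,(\eps^2\nu)^{1/3}}+8\omega\Big)^2R .
\]
Moreover, $(\bar\theta_\gamma-\theta)^2\le4(1+\Delta)\|\bS\|^2R$ for every outcome.
\end{theorem}

For unbiased Gaussian estimators $\omega=0$, so the risk is at most $(1+200(\eps^2\nu)^{1/3})R$ when $\Delta\le\eps$ almost surely. In the same situation, Corollary 3.2 of \cite{LR} gives $(1+\sqrt{\eps k})^2R$ for $\hat\theta$, and requires $\Lambda$ to be convex.

\subsection{Lower bounds}

By a \emph{model} we mean a value of $\theta$ together with a joint law for $(\bT,\hat\Sigma)$. Let $\mathcal P(\Lambda,\eps,\bar\sigma)$ be the class of models with $\Delta\le\eps$ almost surely and $\sigma\le\bar\sigma$. Let $\mathcal G(\Lambda,\eps)$ be the class of models with $\Delta\le\eps$ almost surely and $\bT\sim\mathcal N(\J\theta,\Sigma)$ for some $\Sigma$. A \emph{rule} is any measurable function $\tilde\theta$ of $(\bT,\hat\Sigma)$. It need not be an average, and it may depend on $\Lambda$, $\eps$ and $\bar\sigma$.

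\begin{theorem}\label{lower}
Let $k\ge2d$ and $0<\eps\le1$, and fix $\J$.
\begin{itemize}
\item[(i)] There are a compact convex $\Lambda$ and a model in $\mathcal G(\Lambda,\eps)$ for which the plug-in average satisfies $\E\|\hat\theta-\hat\theta^*\|^2\ge\eps kR/18$ and, if $d=1$, also $\E(\hat\theta-\theta)^2\ge(1+c\sqrt{\eps k})R$.
\item[(ii)] Let $\sqrt{7d}\le\bar\sigma\le\sqrt{7k}$. There is a compact convex $\Lambda$ such that every rule satisfies
\[
\sup_{\mathcal P(\Lambda,\eps,\bar\sigma)}\frac{\E\|\tilde\theta-\hat\theta^*\|^2}{R}\ge c\,\max\big\{\eps\bar\sigma\sqrt k,\ \eps^2k\big\}.
\]
For $\bar\sigma=\sqrt{7d}$, the supremum may be restricted to $\mathcal G(\Lambda,\eps)$.
\item[(iii)] Let $d=1$, $27\le M\le\infty$ and $\nu=\min\{k,2+4\log M\}$, and assume $\eps^2\nu\le1$. There is a compact $\Lambda$, with $|\Lambda|\le M$ and convex if $M=\infty$, such that every rule satisfies
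\[
\sup_{\mathcal G(\Lambda,\eps)}\frac{\E(\tilde\theta-\theta)^2}{R}\ge1+c\,(\eps^2\nu)^{1/3}.
\]
\end{itemize}
\end{theorem}

By (i), the order of \eqref{LR} cannot be improved without changing the estimator, even for Gaussian $\bT$. By (ii), Corollary~\ref{cor} is optimal in $\eps$, $k$, $d$ and $\bar\sigma$ simultaneously. In particular, no rule beats $\eps k$ under second moments alone, so some feature of the law of $\bS$, such as $\sigma$, has to enter the bound. By (iii), the remainder $(\eps^2\nu)^{1/3}$ in Theorem~\ref{risk} is optimal. These are worst-case statements: particular sets $\Lambda$, or particular forms of dependence, allow faster rates. We do not know whether the iterated logarithm in Theorem~\ref{adapt} is necessary.

\subsection{Asymptotic study}

Let all quantities except $d$ depend on a sample size $n$, including the number $k_n$ of estimators and the closed convex constraint set.

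\begin{proposition}\label{asym}
Assume that $\sigma_n=O(1)$, and that the tolerances $\gamma_n>0$ satisfy $\gamma_n\to0$ and $k_n\Delta_n^2=o_p(\gamma_n)$. Then
\[
\|\hat\theta_{\gamma_n}-\theta\|^2=\|\hat\theta_n^*-\theta\|^2+o_p(R_n).
\]
If $R_n^{-1/2}(\hat\theta_n^*-\theta)$ converges in distribution, then $\hat R_n^{-1/2}(\hat\theta_{\gamma_n}-\theta)$ converges to the same limit.
\end{proposition}

Such tolerances exist as soon as $\sqrt{k_n}\,\Delta_n\to0$ in probability, whereas \eqref{LR} calls for $k_n\Delta_n\to0$. If $\Delta_n=O_p(n^{-1/2})$, for example, the admissible range grows from $k_n=o(\sqrt n)$ to $k_n=o(n)$.

\section{Applications}\label{sec:appl}

We take $d=1$ and return to two constraint sets discussed in \cite{LR}.

\subsection{Convex averaging}

Let $\Lambda$ be the simplex. On this set $|\hat q-q|\le\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|$, so $\Delta$ can be small even when $\hat\Sigma\Sigma^{-1}$ is far from the identity. If the estimators have risks comparable to $R$, exponentially many of them can be combined.

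\begin{corollary}\label{simplex}
Let $\Lambda$ be the simplex, $k\ge2$, and let $\bT$ be Gaussian, with any bias. Assume that $\max_i\Sigma_{ii}\le AR$ and that $\Delta\le\eps$ almost surely, with $\eps>0$. If $\gamma=(A\eps^2\log k)^{1/3}\le1$, then
\[
\E(\hat\theta_\gamma-\hat\theta^*)^2\le C(A\eps^2\log k)^{1/3}R .
\]
\end{corollary}

For bounded $A$, the oracle is therefore matched when $\log k=o(1/\eps^2)$. The plug-in average can fail already for $k$ of order $1/\eps$. To see this, let $k$ be even and $T_i=\theta+g_0+g_i$, with $g_0,\dots,g_k$ independent standard normal variables. Then $q(\lambda)=1+\|\lambda\|^2$ on $\Lambda$, $R=1+1/k$, and we may take $A=2$. Let $\mu$ put weight $2/k$ on each of the $k/2$ largest $T_i$, and let
\[
\hat\Sigma=\mathbf 1\mathbf 1^\top+(\I-\mu\mathbf 1^\top)^\top(\I-\mu\mathbf 1^\top),
\]
where $\mathbf 1$ is the vector of ones. This matrix is positive definite, and $\hat q(\lambda)=1+\|\lambda-\mu\|^2$ on $\Lambda$. Since $|\hat q-q|=|2/k-2\lambda^\top\mu|\le2/k$, we have $\Delta\le6/k$. However, $\hat\lambda=\mu$, and the mean of the upper half of $g_1,\dots,g_k$ tends to $\sqrt{2/\pi}$. By Fatou's lemma,
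\[
\liminf_{k\to\infty}\ \E(\hat\theta-\theta)^2/R\ge1+2/\pi .
\]
In the same model, Corollary~\ref{simplex} gives $\E(\hat\theta_\gamma-\theta)^2/R\to1$.

\subsection{Estimator selection}

Let $\Lambda$ be the set of vertices of the simplex, a case that \eqref{LR} does not cover. Both $\Delta$ and $\bar\theta_\gamma$ now involve $\hat\Sigma$ only through its diagonal, and \eqref{bar} is a finite sum. Suppose that $\bT\sim\mathcal N(\theta\mathbf 1,\Sigma)$ with $k\ge2$, and that $\Delta\le\eps$ almost surely. With $\gamma$ as in Theorem~\ref{risk},
\[
\E(\bar\theta_\gamma-\theta)^2\le\big(1+C(\eps^2\log k)^{1/3}\big)\min_i\E(T_i-\theta)^2 ,
\]
whatever the unknown correlations. Selecting the estimator with the smallest $\hat\Sigma_{ii}$ has no such guarantee. Indeed, let $\Sigma=\I$, and obtain $\hat\Sigma$ by lowering the diagonal entry of the largest $T_i$ by an arbitrarily small amount. The selected estimator is $\max_iT_i$, whose risk is equivalent to $2\log k$ as $k\to\infty$.

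\section{Appendix}

We use two standard facts about a centered Gaussian vector $G$ with covariance at most $\I$; see \cite[Chapters 3 and 5]{BLM}. If $F$ is $1$-Lipschitz, then $\mathbb P(|F(G)-\E F(G)|>t)\le2e^{-t^2/2}$. If $G$ has a density, the Poincar\'e inequality $\operatorname{Var}F(G)\le\E\|\nabla F(G)\|^2$ holds for locally Lipschitz $F$.

\begin{lemma}\label{sandwich}
Let $\Lambda$ be closed and let $t,t'\ge0$ satisfy $1+t'\ge(1+\Delta)(1+t)$. Then $\hat\Lambda_t\subseteq\Lambda_{t'}$ and $\Lambda_t\subseteq\hat\Lambda_{t'}$.
\end{lemma}

\begin{proof}
We have $\hat R\le\hat q(\lambda^*)\le(1+\delta)R$. For $\lambda\in\hat\Lambda_t$, it follows that
\[
q(\lambda)\le(1+\delta)\hat q(\lambda)\le(1+\delta)^2(1+t)R=(1+\Delta)(1+t)R .
\]
The second inclusion follows by exchanging $q$ and $\hat q$.
\end{proof}

\begin{lemma}\label{gauss}
Let $F_1,\dots,F_M$ be odd and $1$-Lipschitz, and let $G$ be centered Gaussian with covariance at most $\I$. Then $\mathbb P(|F_i(G)|>t)\le2e^{-t^2/2}$,
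\[
\E\max_iF_i(G)^2\le2+2\log(2M),\qquad\big(\E\max_iF_i(\bS)^2\big)^{1/2}\le\sqrt{2+2\log(2M)}+\omega ,
\]
and \eqref{sigma} holds.
\end{lemma}

\begin{proof}
By symmetry $\E F_i(G)=0$, which gives the tail bound. Hence
\[
\E\max_iF_i(G)^2\le\int_0^\infty\min\{1,2Me^{-t/2}\}\,dt=2+2\log(2M).
\]
For $\bS$, use $|F_i(\bS)|\le|F_i(G)|+\|\bS-G\|$ and Minkowski's inequality. Finally, $2+2\log(2\cdot5^d)\le7d$ and $|F_i(\bS)|\le\|\bS\|$, which gives \eqref{sigma}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{main}}

As in \cite{LR}, the optimality of $\lambda^*$ on the convex set $\Lambda$ gives $\tr[\lambda^{*\top}\Sigma(\lambda-\lambda^*)]\ge0$, that is,
\begin{equation}\label{pyth}
q(\lambda-\lambda^*)\le q(\lambda)-R,\qquad\lambda\in\Lambda .
\end{equation}
For $t\ge0$, a unit vector $u\in\R^d$ and $s\in\R^k$, let
\[
h_t(u,s)=R^{-1/2}\max_{\lambda\in\Lambda_t}u^\top(\lambda-\lambda^*)^\top\Sigma^{1/2}s\ \ge0 .
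\]
By \eqref{pyth}, $\|\Sigma^{1/2}(\lambda-\lambda^*)u\|^2\le tR$ on $\Lambda_t$, so $h_t(u,\cdot)$ is $\sqrt t$-Lipschitz. Since $(\lambda-\lambda^*)^\top\J=0$, we have $(\lambda-\lambda^*)^\top\Sigma^{1/2}\bS=\lambda^\top\bT-\hat\theta^*$. Therefore
\begin{equation}\label{W}
h_t(u,\pm\bS)\le W_t\le\sqrt t\,\|\bS\| .
\end{equation}
This proves the second inequality in \eqref{fine}. Put $\gamma_+=\gamma+\Delta+\gamma\Delta$. The weights of $\hat\theta_\gamma$ belong to $\hat\Lambda_\gamma$, which is contained in $\Lambda_{\gamma_+}$ by Lemma~\ref{sandwich}. Thus
\begin{equation}\label{plus}
\|\hat\theta_\gamma-\hat\theta^*\|\le\sqrt R\,W_{\gamma_+},
\end{equation}
and \eqref{crude} follows from \eqref{W}.

Now let $\gamma>0$. The functions
\[
F_{\gamma,u}(s)=\frac{h_\gamma(u,s)-h_\gamma(u,-s)}{2\sqrt\gamma}
\]
are odd and $1$-Lipschitz. If $0\le t\le t'$, $t'>0$ and $\lambda\in\Lambda_{t'}$, then $\lambda^*+(t/t')(\lambda-\lambda^*)\in\Lambda_t$ by the convexity of $\Lambda$ and $q$. Hence
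\begin{equation}\label{star}
h_t\ge(t/t')\,h_{t'},\qquad W_t\ge(t/t')\,W_{t'} .
\end{equation}
Put $\eta=(1+\gamma)\Delta/\gamma$, so that $\gamma_+=(1+\eta)\gamma$.

If $\Delta>\gamma$, then $\eta>1$ and \eqref{star} gives $W_{\gamma_+}\le(1+\eta)W_\gamma\le2\eta W_\gamma$. In this case \eqref{fine} follows from \eqref{plus}.

If $\Delta\le\gamma$, put $\gamma_-=(\gamma-\Delta)/(1+\Delta)$. Then $0\le\gamma_-\le\gamma$ and $\gamma_-\ge(1-\eta)\gamma$. By Lemma~\ref{sandwich},
\[
\lambda^*\in\Lambda_{\gamma_-}\subseteq\hat\Lambda_\gamma\subseteq\Lambda_{\gamma_+}.
\]
Define $\hat h$ like $h_\gamma$, with $\hat\Lambda_\gamma$ in place of $\Lambda_\gamma$. These inclusions and \eqref{star} give
\[
(1-\eta)h_\gamma\le h_{\gamma_-}\le\hat h\le h_{\gamma_+}\le(1+\eta)h_\gamma .
\]
Using \eqref{W}, we obtain for every $u\in\mathcal U$
\[
R^{-1/2}\,|\hat m_\gamma(u)-u^\top\hat\theta^*|=\tfrac12\,|\hat h(u,\bS)-\hat h(u,-\bS)|\le\sqrt\gamma\,Z_\gamma+\eta W_\gamma .
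\]
Since $\lambda^*\in\hat\Lambda_\gamma$, the oracle is a candidate in the minimization that defines $\hat\theta_\gamma$. So $R^{-1/2}|\hat m_\gamma(u)-u^\top\hat\theta_\gamma|$ obeys the same bound for every $u\in\mathcal U$. The triangle inequality and \eqref{net} give \eqref{fine}.\qed

\subsubsection*{Proof of Corollary \ref{cor}}

By \eqref{fine}, Minkowski's inequality and $\gamma\le1$,
\[
\big(\E\|\hat\theta_\gamma-\hat\theta^*\|^2/R\big)^{1/2}\le4\big(\bar\sigma\sqrt\gamma+2\eps\sqrt{k/\gamma}\big).
\]
The right side equals $12(\eps\bar\sigma\sqrt k)^{1/2}$ if $\eps\sqrt k\le\bar\sigma$, and is at most $12\eps\sqrt k$ otherwise.\qed

\subsubsection*{Proof of Theorem \ref{adapt}}

The event is $\{Z_{\gamma_j}\le z_j\text{ for all }j\ge0\}$. Let $G$ be coupled with $\bS$ as in the definition of $\omega$, and put $y=\sqrt{6d+2x}$. By Lemma~\ref{gauss}, the probability that $|F_{\gamma_j,u}(G)|>y+2\sqrt{\log(j+1)}$ for some $j$ and $u$ is at most
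\[
2\cdot5^de^{-y^2/2}\sum_{j\ge0}(j+1)^{-2}\le e^{3d-y^2/2}=e^{-x}.
\]
So the event fails with probability at most $e^{-x}+\mathbb P(\|\bS-G\|>b)$. Markov's inequality and an infimum over couplings give the first probability bound. For Gaussian $\bT$, take $G=\bS-\E\bS$, for which $\|\bS-G\|\le1$.

We now work on this event, and write $\ell=\|\check\theta-\hat\theta^*\|/\sqrt R$. If $\Delta>1$, then \eqref{crude} gives $\ell^2\le3\Delta\|\bS\|^2\le3D^2$. Assume from now on that $\Delta\le1$. Then $2^{-1/2}\le\hat R/R\le2^{1/2}$, so
\[
8\cdot2^{-j}z_j\le r_j/\sqrt R\le12\cdot2^{-j}z_j .
\]
Since $z\ge2$, we have $z_j\le z_{j+1}\le2z_j$, and the radii $r_j$ are non-increasing. It follows that
\begin{equation}\label{chain}
\|\check\theta-\hat\theta_{\gamma_j}\|\le2r_j\qquad\text{for every finite }j\le\hat\jmath .
\end{equation}
Indeed, for finite $\hat\jmath$ the balls $B_j$ and $B_{\hat\jmath}$ meet. For $\hat\jmath=\infty$, the ball $B_j$ meets every $B_i$, and $\hat\theta_{\gamma_i}\to\hat\theta$ by \eqref{pyth} applied to $\hat q$.

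Call $j$ \emph{good} if $2D\le4^{-j}z_j$. The good indices form an initial segment. For good $j$, \eqref{fine} gives $\|\hat\theta_{\gamma_j}-\hat\theta^*\|\le8\cdot2^{-j}z_j\sqrt R\le r_j$, that is, $\hat\theta^*\in B_j$. So every good index is at most $\hat\jmath$. There are three cases.

If $D=0$, all indices are good, and $\check\theta=\hat\theta=\hat\theta^*$ by \eqref{crude}.

If no index is good, then $z<2D$. By \eqref{chain} with $j=0$ and \eqref{fine} with $\gamma=1$, we get $\ell\le24z+4(z+2D)\le64D$.

Otherwise, let $j$ be the last good index. By \eqref{chain}, $\ell\le3r_j/\sqrt R\le36\cdot2^{-j}z_j$. As $j+1$ is not good, $4^{-j}z_j<8D$, so $\ell^2\le CDz_j$. As $j$ is good, $2D\le4^{-j}z_j\le2^{-j}z$, so
\[
j+1\le\log_2(z/D)\le z\log_2(2+1/D).
\]
Thus $z_j\le3z+2\sqrt{\log\log_2(2+1/D)}$, which ends the proof.\qed

\subsubsection*{Proof of Theorem \ref{risk}}

We may assume $|\Lambda|\ge2$. To each $\lambda\in\Lambda$ associate $a=R^{-1/2}\Sigma^{1/2}\lambda$, so that $\lambda^\top\bT-\theta=\sqrt R\,a^\top\bS$. Let $\mathcal A$ be the set of these vectors. For $l\ge0$, the set $\mathcal A_l=\{a\in\mathcal A:\|a\|^2\le e^l\}$ corresponds to $\Lambda_{e^l-1}$. Define
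\[
H_l(s)=\max_{a\in\mathcal A_l}a^\top s,\qquad f_l(s)=\frac{H_l(s)-H_l(-s)}2,\qquad\rho_l(s)=\frac{H_l(s)+H_l(-s)}2\ge0 .
\]
Thus $f_l$ is the midrange and $\rho_l$ the half-range of $a^\top s$ over $\mathcal A_l$. All three functions are $e^{l/2}$-Lipschitz. Put
\[
f=\int_0^\infty f_{\gamma+\gamma t}\,e^{-t}dt,\qquad P_l=\int_0^\infty\rho_{l+\gamma t}\,e^{-t}dt,\qquad L^2=\int_0^\infty e^{\gamma+\gamma t}e^{-t}dt=\frac{e^\gamma}{1-\gamma},
\]
and $P=P_\gamma$. The functions $f$ and $P$ are $L$-Lipschitz. Since $e^\gamma/(1-\gamma)$ is convex on $[0,1/2]$, we have $L^2\le1+5\gamma\le7/2$. By Lemma~\ref{sandwich}, $|\hat m_{e^l-1}-\theta|\le((1+\Delta)e^lR)^{1/2}\|\bS\|$, and integration gives the last assertion of the theorem.

\medskip\noindent\emph{Step 1: a bound that does not involve $\hat\Sigma$.}
Assume $\Delta\le\eps$, and note that $\eps=\gamma^{3/2}\nu^{-1/2}\le\gamma$. For $l\ge\gamma$, Lemma~\ref{sandwich} shows that the image of $\hat\Lambda_{e^l-1}$ lies between $\mathcal A_{l-\eps}$ and $\mathcal A_{l+\eps}$. So does $\mathcal A_l$. Comparing the maxima and the minima separately gives
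\[
\big|R^{-1/2}(\hat m_{e^l-1}-\theta)-f_l(\bS)\big|\le\rho_{l+\eps}(\bS)-\rho_{l-\eps}(\bS).
\]
The function $l\mapsto e^{-l/\gamma}P_l=\gamma^{-1}\int_l^\infty\rho_te^{-t/\gamma}dt$ is non-increasing. Hence
\[
P_{\gamma+\eps}-P_{\gamma-\eps}\le2\sinh(\eps/\gamma)\,P\le\eta P,\qquad\text{where }\eta=3\eps/\gamma\le3 .
\]
Integrating the previous bound over $l=\gamma+\gamma t$, we obtain
\begin{equation}\label{step1}
R^{-1/2}\,|\bar\theta_\gamma-\theta|\,\mathbf 1_{\{\Delta\le\eps\}}\le|f(\bS)|+\eta P(\bS).
\end{equation}

\medskip\noindent\emph{Step 2: a wide range lowers the variance of the midrange.}
Let $G$ be centered Gaussian with non-singular covariance at most $\I$. In this step and the next, functions under an expectation are evaluated at $G$. The function
\[
N(s)=\sup\Big\{\frac{|(a-a')^\top s|}{\|a-a'\|}:a,a'\in\mathcal A,\ a\ne a'\Big\}
\]
is $1$-Lipschitz and at most $\|s\|$. Together with Lemma~\ref{gauss}, applied to the unordered pairs when $\Lambda$ is finite, this gives $\E N^2\le\nu$. Also $\rho_l\le e^{l/2}N$, so $P\le LN$. We use the convention $0/0=0$.

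For almost every $s$, the convex function $H_l$ is differentiable at $s$ and at $-s$. Its gradients $a_+$ and $a_-$ at these points are the corresponding maximizers in $\mathcal A_l$. Then
\[
\nabla f_l(s)=\frac{a_++a_-}2,\qquad\rho_l(s)=\frac{(a_+-a_-)^\top s}2\le\frac{\|a_+-a_-\|}2\,N(s).
\]
By the parallelogram identity,
\[
\|\nabla f_l(s)\|^2+\frac{\rho_l(s)^2}{N(s)^2}\le\frac{\|a_+\|^2+\|a_-\|^2}2\le e^l .
\]
As $f_l$ is odd, the Poincar\'e inequality gives $\E(f_l^2+\rho_l^2/N^2)\le e^l$. Jensen's inequality then yields
\begin{equation}\label{step2}
\E(f^2+P^2/N^2)\le L^2 .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
The Poincar\'e inequality for $f^2$ and $N^2$, together with $\nu\ge1$, gives
\[
\E f^4\le(\E f^2)^2+4L^2\E f^2\le5L^4,\qquad\E N^4\le\nu^2+4\nu\le5\nu^2 .
\]
Hence $\E(N^2f^2+P^2)\le6L^2\nu$. By the Cauchy--Schwarz inequality,
\[
(|f|+\eta P)^2\le(1+\eta^2N^2)(f^2+P^2/N^2)=f^2+P^2/N^2+\eta^2(N^2f^2+P^2).
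\]
Since $\eta^2\nu=9\gamma$, \eqref{step2} gives
\[
\E(|f|+\eta P)^2\le L^2(1+54\gamma)\le1+200\gamma .
\]
The function $|f|+\eta P$ is Lipschitz with constant $(1+\eta)L\le8$. For any coupling of $\bS$ and $G$, the right side of \eqref{step1} therefore has $\mathbb L^2$ norm at most
\[
\sqrt{1+200\gamma}+8\,(\E\|\bS-G\|^2)^{1/2}.
\]
It remains to take the infimum. Restricting to non-singular covariances does not change $\omega$, since $G$ can be replaced by $\sqrt{1-t}\,G+\sqrt t\,G'$, with $G'$ an independent standard Gaussian vector and $t\downarrow0$.\qed

\bigskip
The lower bounds use the following form of the classical flat prior argument.

\begin{lemma}\label{flat}
Let $U,V$ be random vectors in $\R^d$ with $\E\|V\|^2<\infty$, and let $\mathcal O$ be a random element on the same space. For every measurable $\R^d$-valued function $\phi$,
\[
\sup_{\theta\in\R^d}\E\|\phi(\theta+U,\mathcal O)-V\|^2\ge\E\|V-\E(V\mid\mathcal O)\|^2 .
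\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto a closed ball centered at $0$, and put $g(y)=\|\Pi\phi(y,\mathcal O)-\Pi V\|^2$. Since $\Pi$ is a contraction, the left side is at least the average of $\E g(\theta+U)$ over $\theta\in[-n,n]^d$. The random function $g$ is uniformly bounded. So, for each outcome, the averages of $g(\theta+U)$ and $g(\theta)$ over this cube differ by $o(1)$ as $n\to\infty$. By dominated convergence, the same holds for their expectations. For each fixed $\theta$, we have $\E g(\theta)\ge\E\|\Pi V-\E(\Pi V\mid\mathcal O)\|^2$. Let $n$, and then the radius of the ball, tend to infinity.
\end{proof}

\subsubsection*{Proof of Theorem \ref{lower}}

\noindent\emph{A family of models.}
Fix $\lambda_0\in\Lambda_{\max}$ and a matrix $Q\in\R^{k\times(k-d)}$ whose columns form a basis of $\ker\J^\top$. The map $\bT\mapsto(Y,X)=(\lambda_0^\top\bT,Q^\top\bT)$ is a linear bijection that sends $\J\theta$ to $(\theta,0)$. The elements of $\Lambda_{\max}$ are the matrices $\lambda=\lambda_0-Qw$ with $w\in\R^{(k-d)\times d}$, and $\lambda^\top\bT=Y-w^\top X$. We specify $\Lambda$ through the set $K$ of admissible $w$.

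Let $X$ be centered with identity covariance, and let $\xi\sim\mathcal N(0,\I_d/d)$ be independent of $X$. For a fixed $a\in\R^{(k-d)\times d}$, put
\[
Y=\theta+a^\top X+\xi .
\]
The MSE matrix $\Sigma_a$ of the resulting $\bT$ is positive definite, and the risk of $w$ is
\[
q_a(w)=1+\|w-a\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. If $a\in K$, then $R=1$ and $\hat\theta^*=Y-a^\top X$. The vector $\bS$ is an orthogonal transform of $(\sqrt d\,\xi,X)$, because it is a linear image of this vector and both have identity second moment matrix.

We take $\hat\Sigma=\Sigma_{\hat a}$, where $\hat a$ is a function of $(a,X,\xi)$. Both $q_a$ and $q_{\hat a}$ are at least $1$, and $\sqrt{q_a(w)}$ is $1$-Lipschitz in $a$. This gives the two bounds
\begin{equation}\label{dist}
\delta\le\sup_{w\in K}\big|\tr[(a-\hat a)^\top(2w-a-\hat a)]\big|,\qquad1+\delta\le(1+\|a-\hat a\|_F)^2 .
\end{equation}
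To ensure $\Delta\le\eps$, it suffices to check that $\delta\le\eps/3$. We shall also use that a standard Gaussian vector $g\in\R^p$ satisfies $\E\|g\|\ge\E\|g\|_1/\sqrt p=\sqrt{2p/\pi}$.

\medskip\noindent\emph{Proof of (i).}
Let $X$ be standard Gaussian, $a=0$, and let $K$ be the Frobenius ball with center $0$ and radius $r=\sqrt\eps/3$. Let $\hat a$ have first column $-r\operatorname{sign}(\xi_1)X/\|X\|$ and all other columns zero. By \eqref{dist}, $\delta\le3r^2=\eps/3$. The plug-in weights correspond to $w=\hat a$, so
\[
\E\|\hat\theta-\hat\theta^*\|^2=r^2(k-d)\ge\eps k/18 .
\]
If $d=1$, then $\E(\hat\theta-\theta)^2=\E(|\xi|+r\|X\|)^2\ge1+r\sqrt{k-1}$.

\medskip\noindent\emph{Proof of (ii).}
Put $m=\max\{1,\lfloor\bar\sigma^2/(14d)\rfloor\}$ and $p=\lfloor(k-d)/m\rfloor$. Then $m\le k/(2d)$, and
\begin{equation}\label{mp}
p\ge d,\qquad mp\ge k/4,\qquad\bar\sigma^2/28\le md\le\bar\sigma^2/7 .
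\end{equation}
Split the first $mp$ coordinates of $X$, and the corresponding rows of $w$, into $m$ blocks of size $p$. Draw an index $\iota$ uniformly from $\{1,\dots,m\}$. Given $\iota$, let the block $X_\iota$ be $\mathcal N(0,m\I_p)$ and let the other blocks be zero. The remaining coordinates of $X$ are independent standard normal variables. Then $X$ is centered with identity covariance. Given $\iota$, the vector $\bS$ is centered Gaussian with covariance at most $m\I$. By Lemma~\ref{gauss}, $\sigma^2\le7dm\le\bar\sigma^2$. If $\bar\sigma^2=7d$, then $m=1$ and $\bT$ is Gaussian.

For some $r>0$ to be chosen, let $K$ be the set of matrices whose $m$ blocks have operator norm at most $r$ and whose remaining rows vanish. We put a prior on $a\in K$, independent of $(X,\xi)$. Its blocks are $a_i=rO_i$, where the $O_i$ are independent and uniformly distributed among the $p\times d$ matrices with orthonormal columns. Let
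\[
v=X_\iota/\|X_\iota\|,\qquad\chi=\|O_\iota^\top v\|^2,\qquad E=\{\chi\le6d/p\}.
\]
The variable $\chi$ is independent of $X$. It has the law of the squared norm of $d$ coordinates of a uniform unit vector in $\R^p$. So $\E\chi=d/p$ and $\E\chi^2=\frac{d(d+2)}{p(p+2)}\le3d^2/p^2$, whence
\[
\E(\chi\mathbf 1_E)\ge\E\chi-\frac p{6d}\,\E\chi^2\ge\frac d{2p}.
\]

On $E$, define $\hat a$ from $a$ by replacing the block $a_\iota$ with $(\I-vv^\top)a_\iota$. Outside $E$, let $\hat a=a$. Then $\hat a\in K$. The matrix $a-\hat a$ is supported on one block, has rank at most one, and has Frobenius norm at most $b=r\sqrt{6d/p}$. By \eqref{dist},
\[
\delta\le\min\{4rb,\ 2b+b^2\}.
\]
So if $rb=\eps/12$ or $b=\eps/9$, every $\theta$ and every $a$ in the support of the prior give a model in $\mathcal P(\Lambda,\eps,\bar\sigma)$, with $R=1$.

Let $V=a^\top X=a_\iota^\top X_\iota$ and $\mathcal O=(X,\hat a,\mathbf 1_E)$. Given $X$, the reflection $a_\iota\mapsto(\I-2vv^\top)a_\iota$ preserves the law of $a$ and the event $E$. On $E$, it leaves $\hat a$ unchanged and turns $V$ into $-V$. Thus $\E(V\mid\mathcal O)=0$ on $E$.

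For any rule, $\tilde\theta-\hat\theta^*=V-(Y-\tilde\theta)$, and $Y-\tilde\theta$ is a function of $(Y,\mathcal O)$. We bound the supremum over $a$ from below by the prior average, and apply Lemma~\ref{flat} with $U=V+\xi$. The supremum in (ii) is then at least
\[
\E(\|V\|^2\mathbf 1_E)=r^2\,\E\|X_\iota\|^2\,\E(\chi\mathbf 1_E)\ge mdr^2/2 .
\]
The last quantity equals $\eps\sqrt{md}\sqrt{mp}/(24\sqrt6)$ if $rb=\eps/12$, and $\eps^2mp/972$ if $b=\eps/9$. Take the larger of the two values of $r$ and use \eqref{mp}.

\medskip\noindent\emph{Proof of (iii).}
Let $p=\min\{k-1,\lfloor\log_{27}M\rfloor\}$, so that $c\nu\le p\le\nu$. Let $X$ be standard Gaussian and let $X'$ consist of its first $p$ coordinates. The vectors $w$, $a$ and $\hat a$ will be supported on these coordinates, and we regard them as elements of $\R^p$. Put
\[
\beta=\Big(\frac{\eps\sqrt p}{30\pi}\Big)^{2/3}\le1,\qquad r=2\pi\sqrt\beta,\qquad h=\frac r{\sqrt p},\qquad b=\frac\beta{\sqrt p}\le r .
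\]
Let $K$ be the ball of $\R^p$ with center $0$ and radius $r$. Independently of $(X,\xi)$, give $a$ the classical prior density
\[
\varphi(a)=\prod_{i=1}^ph^{-1}\cos^2\Big(\frac{\pi a_i}{2h}\Big)\qquad\text{on }[-h,h]^p\subseteq K .
\]
The function $\sqrt\varphi$ is Lipschitz on $\R^p$, and $\int\partial_i\sqrt\varphi\,\partial_j\sqrt\varphi$ equals $\pi^2/(4h^2)$ if $i=j$ and $0$ otherwise.

Let $\zeta=\operatorname{sign}(\xi)$, $v=X'/\|X'\|$ and $\hat a=a-b\zeta v$. By \eqref{dist}, $\delta\le b(4r+b)\le5rb=\eps/3$, so all these models belong to $\mathcal G(\Lambda,\eps)$. Put $\mathcal O=(X,\hat a)$ and
\[
V=Y-\hat a^\top X'-\theta=\zeta\,(|\xi|+b\|X'\|).
\]
Then $\E V^2\ge1+(4/\pi)b\sqrt p\ge1+\beta$. Given $X$ and $\zeta=\pm1$, the vector $\hat a$ has density $\varphi_\pm=\varphi(\cdot\pm bv)$. Therefore
\begin{align*}
\E\big[\E(\zeta\mid\mathcal O)^2\bigm|X\big]&=\frac12\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\\
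&\le4b^2\int\big(v^\top\nabla\sqrt\varphi\big)^2=\frac{\pi^2b^2}{h^2}=\frac\beta4 .
\end{align*}
Since $|\xi|$ is independent of $(\zeta,\mathcal O)$, we have $\E(V\mid\mathcal O)=(\E|\xi|+b\|X'\|)\,\E(\zeta\mid\mathcal O)$. It follows that $\E[\E(V\mid\mathcal O)^2]\le(\beta/4)\E V^2$, and so
\[
\E\big(V-\E(V\mid\mathcal O)\big)^2\ge(1-\beta/4)(1+\beta)\ge1+\beta/2 .
\]
For any rule, $\tilde\theta-\theta=V-(Y-\hat a^\top X'-\tilde\theta)$, and the term in parentheses is a function of $(Y,\mathcal O)$. By Lemma~\ref{flat} with $U=a^\top X'+\xi$, the supremum of $\E(\tilde\theta-\theta)^2$ over these models is at least $1+\beta/2$. As $R=1$, this settles the case $M=\infty$.

For finite $M$, replace $K$ by a maximal $r/(4\pi)$-separated subset. By comparison of volumes, it has at most $(1+8\pi)^p\le27^p\le M$ points. The bound on $\delta$ and the lower bound on the risk remain valid, while now $R\le1+r^2/(16\pi^2)=1+\beta/4$. The supremum of the ratio is thus at least $(1+\beta/2)/(1+\beta/4)\ge1+\beta/5$.\qed

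\subsubsection*{Proof of Proposition \ref{asym}}

Markov's inequality gives $Z_{\gamma_n}=O_p(1)$ and $\|\bS_n\|=O_p(\sqrt{k_n})$. By \eqref{fine}, $\|\hat\theta_{\gamma_n}-\hat\theta_n^*\|=o_p(\sqrt{R_n})$. The first claim follows, since $\|\hat\theta_n^*-\theta\|=O_p(\sqrt{R_n})$. The ratio $\hat R_n/R_n$ lies between $(1+\delta_n)^{-1}$ and $1+\delta_n$, so it tends to $1$ in probability. Slutsky's lemma gives the second claim.\qed

\subsubsection*{Proof of Corollary \ref{simplex}}

On the simplex, $W_\gamma\le R^{-1/2}\max_i|T_i-\hat\theta^*|$. By \eqref{pyth}, each $R^{-1/2}(T_i-\hat\theta^*)$ is a linear form in $\bS$ with norm at most $\sqrt A$. Since $\omega\le1$, Lemma~\ref{gauss} gives $\E W_\gamma^2\le CA\log k$ and $\E Z_\gamma^2\le C$. The first inequality in \eqref{fine} then yields
\[
\E(\hat\theta_\gamma-\hat\theta^*)^2\le C\Big(\gamma+\frac{A\eps^2\log k}{\gamma^2}\Big)R=2C\gamma R .
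\]
This is the stated bound.\qed

\end{document}
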